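\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Digital herders and the last tie:\\
a short proof of the phase transition\\
in a voting model with full memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sequential voting model of Hisakado and Mori. With probability $p>0$ a voter is a herder and copies the majority of the last $r$ votes. Otherwise the voter is independent and chooses the correct candidate with probability $q\geq 1/2$. For $r=\infty$, the limiting share of correct votes has one peak if $p\leq 1-1/(2q)$ and two peaks otherwise. We give a short proof of this result, with the exact weights of the peaks and with almost sure convergence. The proof sums over the time of the last tie. It counts no paths and solves no recursion, and the only limit theorem it uses is the law of large numbers for coin tosses. For finite $r$ and $p<1$, we verify that there is only one peak, although the mean field equation can have three solutions when $r\geq3$.
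\end{abstract}

\section{Introduction}

Imitation can spread good information through a population, but it can also make an early error permanent. The second effect is studied under the name of information cascade \cite{BHW}. Curty and Marsili \cite{CM} found, in a forecasting game, that a wrong consensus becomes possible once the fraction of imitators is large enough.

Hisakado and Mori \cite{HM} studied this question in a sequential election with independent voters and \emph{digital herders}, who copy the majority of the last $r$ votes. Their main exact result is for $r=\infty$. It gives the limit distribution of the vote share, the weights of its two peaks, and the critical fraction of herders. The derivation counts lattice paths by their contacts with the diagonal, evaluates three crossing probabilities with generating functions of generalized Catalan numbers, and then sums over the number of crossings. The positions of the peaks are obtained by assuming that the first term of a sum dominates.

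In later work \cite{HM2}, the same authors treated the difference of the vote counts as a random walk, and recovered the peak positions and the critical point from a continuum approximation. The scaling analysis in \cite{MH} quotes the exact solution from \cite{HM}. Related results for more general processes concern the convergence of rankings \cite{AGS} and the lock-in caused by a jump of the choice probability at a tie \cite{GALR}.

Here we prove the full result for $r=\infty$ from one observation. A candidate wins by leaving a tie and never being caught again. Each winning probability is therefore an escape probability multiplied by the expected number of ties. This last factor is the same for both candidates, so it need not be computed. The same identity shows that it is finite, which gives convergence.

The tools are classical. Summing over the last tie is the last-exit decomposition for Markov chains \cite{Chung}. The escape probability of a coin is known from the gambler's ruin problem, and we derive it by the reflection used in the ballot problem \cite[Chapters III and XIV]{Feller}. Our contribution is the short route to the theorem of \cite{HM}.

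On the basis of a mean field approximation and simulations, \cite{HM} also asserted a transition for $3\leq r<\infty$. That assertion is false for the process itself, and its authors corrected it in \cite{HM3}. We prove the correct statement, and separately the statement about the mean field equation.

Section 2 defines the model. Section 3 contains the theorem for $r=\infty$ and its entire proof. Sections 4 and 5 deal with finite $r$ and the mean field equation, and section 6 concludes. The appendices recover formulas of \cite{HM} in their original form and are not used in the proof.

\section{Model}

Voters choose one at a time between a wrong candidate $C_0$ and a correct candidate $C_1$. After $t$ votes the counts are $c_0(t)$ and $c_1(t)$, with $c_0(0)=c_1(0)=0$.

Each voter, independently of the past, is a herder with probability $p$ and an independent with probability $1-p$. An independent chooses $C_1$ with probability $q$. A herder follows the majority of the last $r$ votes, or of all votes if there are fewer than $r$, and tosses a fair coin if these are evenly split.

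We assume $1/2\leq q\leq1$ and $0<p\leq1$. (For $p=0$ the votes are independent and $c_1(t)/t\to q$ almost surely.) The next vote goes to $C_1$ with probability
\begin{equation}
a=p+(1-p)q,\qquad w=\frac p2+(1-p)q,\qquad\text{or}\qquad b=(1-p)q,
\label{abw}
\end{equation}
according as $C_1$ is ahead, tied, or behind among the visible votes. Note that $a>1/2$, $0<w<1$ and $b<1$.

We construct the process from independent uniform variables $U_1,U_2,\dots$ on $[0,1)$. Voter $t$ chooses $C_1$ exactly when $U_t$ is less than the applicable number in (\ref{abw}).

\section{Exact solutions for $r=\infty$}

Write $x^+=\max(x,0)$, and let $\delta_x$ be the Dirac measure at $x$.

\begin{theorem}
Let $r=\infty$, $0<p\leq1$ and $1/2\leq q\leq1$, and set
\begin{equation}
e_1=\frac{w}{a}\,(2a-1),\qquad e_0=\frac{1-w}{1-b}\,(1-2b)^+ .
\label{e}
\end{equation}
Then $c_1(t)/t$ converges almost surely to a random variable $Z$ with distribution
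\begin{equation}
\mu=\alpha\,\delta_{(1-p)q}+\beta\,\delta_{p+(1-p)q},\qquad
\alpha=\frac{e_0}{e_0+e_1},\quad \beta=\frac{e_1}{e_0+e_1}.
\label{mu}
\end{equation}
In particular, there are two peaks if and only if $b<1/2$, that is, if and only if
\[
p>p_c=1-\frac1{2q}.
\]
\end{theorem}

\begin{proof}
\textbf{(1) One coin.}
Toss forever a coin that shows heads with probability $x$. Let $\theta(x)$ be the probability that heads outnumber tails after every toss. We claim that
\begin{equation}
\theta(x)=(2x-1)^+ .
\label{theta}
\end{equation}
A string of tosses that ends at its first tie has equally many heads and tails, so exchanging heads and tails preserves its probability. Hence starting with heads and later tying is as likely as starting with tails and later tying:
\[
x-\theta(x)=(1-x)-\theta(1-x).
\]
By the law of large numbers, $\theta$ vanishes on $[0,1/2)$. Thus $\theta(x)=2x-1$ for $x>1/2$. Realizing heads as $\{U_t<x\}$ shows that $\theta$ is nondecreasing, so $\theta(1/2)=0$ too.

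\medskip\noindent
\textbf{(2) The last tie.}
Suppose that the election is tied at time $t$. Then $C_1$ leads at all later times exactly when $U_{t+1}<w$ and the tosses $\{U_s<a\}$, $s\geq t+2$, never use up this lead of one. This event is independent of $U_1,\dots,U_t$ and has probability $w\,\theta(a)/a=e_1$. Likewise, $C_0$ leads at all later times with probability $(1-w)\,\theta(1-b)/(1-b)=e_0$.

Let $W_i$ be the event that $C_i$ leads from some time on. The election starts with a tie, and the lead can change hands only through a tie. Splitting $W_i$ by the time of the last tie gives
\begin{equation}
\Pr(W_i)=G\,e_i,\qquad G=\sum_{t\geq0}\Pr\bigl(c_0(t)=c_1(t)\bigr).
\label{key}
\end{equation}
Since $e_1>0$, the case $i=1$ forces $G<\infty$. But $G$ is the expected number of ties. So almost surely there is a last tie, and exactly one of $W_0$ and $W_1$ occurs. Hence $G(e_0+e_1)=1$, and $\Pr(W_i)=e_i/(e_0+e_1)$.

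\medskip\noindent
\textbf{(3) The limit.}
On $W_1$, for all large $t$, voter $t$ chooses $C_1$ exactly when $U_t<a$. On $W_0$ the same holds with $b$ in place of $a$. By the law of large numbers, the events $\{U_t<a\}$ and $\{U_t<b\}$ almost surely have limiting frequencies $a$ and $b$. Thus, almost surely, $c_1(t)/t$ tends to $a$ on $W_1$ and to $b$ on $W_0$.
\end{proof}

We now read off the order of the transition. Put $h=(1-p)(2q-1)$, so that $2w=1+h$, $2a=1+h+p$ and $2b=1+h-p$. For $p\geq p_c$,
\[
e_1=\frac{(1+h)(p+h)}{1+p+h},\qquad
e_0=\frac{(1-h)(p-h)}{1+p-h}.
\]
Their sum is $2p(1+p)/\{(1+p)^2-h^2\}$, and $p-h=2q(p-p_c)$. The probability of the bad equilibrium is therefore
\begin{equation}
\alpha=\frac{q\,(1-h)(1+p+h)}{p\,(1+p)}\;(p-p_c)^+ .
\label{alpha}
\end{equation}
For $q=1$ this is $(2p-1)^+/(1+p)$. For $q=1/2$ it is $1/2$ for every $p>0$.

The order parameter is $\mathrm{Var}(Z)=p^2\alpha(1-\alpha)$. If $q>1/2$, then $0<p_c\leq1/2$, and $h=p_c$ at $p=p_c$. The fraction in (\ref{alpha}) is thus finite and positive there. Hence $\mathrm{Var}(Z)$ vanishes for $p\leq p_c$ and has a positive right derivative at $p_c$. It is continuous but not differentiable, so the transition is of second order in the sense of \cite{HM}.

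\section{Limit distribution for finite $r$}

Let $1\leq r<\infty$ and $p<1$. We show that $c_1(t)/t$ converges almost surely to a constant $z_r$, and that $z_1=z_2=q$.

For $t\geq r$, the string of the last $r$ votes is a finite Markov chain. From any state it reaches the string $(C_1,\dots,C_1)$ in $r$ steps with probability at least $b^r>0$. It therefore has exactly one closed communicating class. For such a finite chain, the ergodic theorem says that the time average of any function converges almost surely to its mean under the unique stationary distribution. Applied to the newest vote, this gives the constant $z_r$.

For $r=1$ and $r=2$, the probability that a herder chooses $C_1$ equals the fraction of $C_1$ among the last $r$ votes. If $y_t$ is the probability that voter $t$ chooses $C_1$, then
\[
y_{t+1}=b+\frac pr\,(y_t+\dots+y_{t-r+1}),\qquad t\geq r.
\]
Averaging over $t$ and using bounded convergence gives $z_r=b+pz_r$, that is, $z_r=q$.

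\section{Mean field approximation}

The approximation in \cite{HM} treats the $r$ visible votes as independent, each correct with probability $Z$. If $\Omega_r(Z)$ is the probability that a herder then chooses $C_1$, the self-consistent equation is
\begin{equation}
Z=(1-p)q+p\,\Omega_r(Z),\qquad 0\leq Z\leq1.
\label{mf}
\end{equation}
In this section $r$ is finite and $0<p<1$. We have $\Omega_{2k+2}=\Omega_{2k+1}$, because discarding a random vote from an even sample preserves a strict majority and breaks a tie fairly.

\medskip\noindent
\textbf{(1) $r=1$ and $r=2$.}
Here $\Omega_r(Z)=Z$, and the only solution is $Z=q$.

\medskip\noindent
\textbf{(2) $3\leq r<\infty$.}
There is a number $p_c(r)\in(0,1)$ such that (\ref{mf}) has one solution for $p<p_c(r)$ and three for $p>p_c(r)$. In the latter case the outer two are stable ($p\Omega_r'<1$) and the middle one is unstable ($p\Omega_r'>1$).

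To prove this, take $r=2k+1$ with $k\geq1$, and put $y=2Z-1$, $d=2q-1$ and $g(y)=2\Omega_r(Z)-1$. The function $\Omega_r$ is the distribution function of the median of $r$ independent uniform variables, so $g'(y)$ is a positive multiple of $(1-y^2)^k$. Thus $g$, which is odd and has $g(1)=1$, is strictly concave on $[0,1]$. Equation (\ref{mf}) becomes
\[
F(y)\equiv(1-p)d+p\,g(y)-y=0 .
\]
Define
\[
p_c(r)=\inf_{0<x\leq1}\frac{x+d}{g(x)+d}.
\]
This lies in $(0,1)$, because $x<g(x)\leq g'(0)x$ for $0<x<1$. Since $F(-x)=x+d-p\{g(x)+d\}$, the function $F$ is positive on $[-1,0)$ if $p<p_c(r)$, and takes a negative value there if $p>p_c(r)$. It is strictly convex on $[-1,0]$, and $F(-1)>0$.

If $d>0$, then $F(0)>0\geq F(1)$. By concavity there is exactly one zero in $[0,1]$. By convexity there are no negative zeros for $p<p_c(r)$ and two for $p>p_c(r)$. If $d=0$, then $F$ is odd. It has the zero $y=0$ alone for $p<p_c(r)$, and exactly one further zero of each sign for $p>p_c(r)$.

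Finally, $F'$ is strictly increasing on $[-1,0]$ and strictly decreasing on $[0,1]$. When there are three solutions, $F'$ vanishes between consecutive ones by Rolle's theorem. So $F'=p\Omega_r'-1$ is positive at the middle solution and negative at the outer two.

By section 4, these two stable solutions do not correspond to two limits of the actual process.

\section{Concluding Remarks}

For $r=\infty$, the identity (\ref{key}) gives both the existence of a final winner and the weights of the peaks. It replaces the path enumeration, the generating functions and the sum over crossings in \cite{HM}. It also explains the critical point. A wrong lead can last forever exactly when the wrong leader receives each new vote with probability $1-b>1/2$.

One could also apply the textbook method for birth and death chains to $c_1(t)-c_0(t)$. That method solves a difference equation on the two half-lines, matches the solutions at the origin, and passes to the limit from finite intervals or by martingale convergence. It needs extra care at $p=p_c$, where the characteristic roots on the negative half-line coincide, and at $q=1$, where a transition probability vanishes. The argument in section 3 has none of these steps, and (\ref{key}) covers both cases.

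\appendix
\def\thesection{Appendix \Alph{section}}

\section{Recovery of $\tilde R_1$, $R_1$, and $R_2$}

We check that (\ref{mu}) agrees with the weight in \cite{HM}. The constants there are $A=1-b$, $B=1-w$ and $C=1-a$. Put
\[
u_0=\frac{B}{2A}\Bigl(1-\sqrt{1-4A(1-A)}\Bigr),\quad
u_1=\frac{1-B}{2(1-C)}\Bigl(1-\sqrt{1-4C(1-C)}\Bigr).
\]
Equations (13) and (14) of \cite{HM} give the weight of the upper peak as $\tilde R_1(1-R_2)/(1-R_1R_2)$, where
\[
\tilde R_1=\frac{w}{1-u_0},\qquad
R_1=\frac{w\,u_0}{(1-w)(1-u_0)},\qquad
R_2=\frac{(1-w)\,u_1}{w\,(1-u_1)}.
\]
These expressions give
\[
1-R_2=\frac{w-u_1}{w(1-u_1)},\qquad
1-R_1R_2=\frac{1-u_0-u_1}{(1-u_0)(1-u_1)}.
\]
Since $1-\sqrt{1-4x(1-x)}=2\{x-\theta(x)\}$, taking $x=1-b$ and $x=a$ yields $u_0=1-w-e_0$ and $u_1=w-e_1$. Therefore
\[
\frac{\tilde R_1(1-R_2)}{1-R_1R_2}
=\frac{w-u_1}{1-u_0-u_1}=\frac{e_1}{e_0+e_1}=\beta .
\]

\section{Distribution at finite time for $q=1$}

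For $r=\infty$ and $q=1$, \cite{HM} also computes the probability $X(m,n)$ that the first $m+n$ votes contain $m$ for $C_1$ and $n$ for $C_0$. We recover it with a standard lattice path bijection and the ballot theorem \cite[Chapter III]{Feller}. The latter states that, for $u\geq v\geq0$ and $u\geq1$, there are $\frac{u-v}{u+v}\binom{u+v}{u}$ orderings of $u$ votes against $v$ in which the first candidate leads after every vote.

When $q=1$, once $C_1$ leads it receives every later vote. Hence
\[
X(m,n)=\Bigl(1-\frac p2\Bigr)X(n,n)\quad (m>n),\qquad X(0,0)=1 .
\]
Now let $m\leq n$ and $n\geq1$, so that $C_1$ has never led. Take a history with $k$ ties after time $0$, and delete the $k$ votes for $C_1$ that produce them. What remains is an ordering of $n$ votes against $m-k$ in which $C_0$ always leads. This map is a bijection. Its inverse inserts a vote for $C_1$ after the last time the lead in the shortened ordering equals $j$, for each $j=1,\dots,k$.

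In the original history, each vote for $C_1$ has probability $1-p$. Each vote for $C_0$ has probability $p$, or $p/2$ if it is cast at a tie. The number of votes cast at a tie is $k+\varepsilon$, where $\varepsilon=1$ if $m<n$ and $\varepsilon=0$ if $m=n$. Thus
\[
X(m,n)=p^n(1-p)^m\sum_{k=0}^{m}\frac{1}{2^{k+\varepsilon}}\,
\frac{n-m+k}{n+m-k}\binom{n+m-k}{n}.
\]
These are equations (4) and (5) of \cite{HM}, except that $2^{k+1}$ in (5) there should read $2^k$, as the value $X(1,0)=1-p/2$ confirms.

\begin{thebibliography}{99}

\bibitem{BHW} S. Bikhchandani, D. Hirshleifer and I. Welch,
A theory of fads, fashion, custom, and cultural change as informational cascades,
\emph{J. Polit. Econ.} \textbf{100} (1992) 992--1026.

\bibitem{CM} P. Curty and M. Marsili,
Phase coexistence in a forecasting game,
\emph{J. Stat. Mech.} (2006) P03013.

\bibitem{HM} M. Hisakado and S. Mori,
Digital herders and phase transition in a voting model,
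arXiv:1101.3122 (2011). Equation numbers refer to the arXiv version.

\bibitem{HM2} M. Hisakado and S. Mori,
Two kinds of phase transitions in a voting model,
arXiv:1203.3274 (2012).

\bibitem{MH} S. Mori and M. Hisakado,
Finite-size scaling analysis of binary stochastic processes and universality classes of information cascade phase transition,
arXiv:1404.4921 (2014).

\bibitem{AGS} P. P. Analytis, A. Gelastopoulos and H. Stojic,
Ranking-based rich-get-richer processes,
arXiv:1910.01066 (2019).

\bibitem{GALR} A. Gelastopoulos, P. P. Analytis, G. Le Mens and A. van de Rijt,
The marginal majority effect: when social influence produces lock-in,
preprint (2024).

\bibitem{Chung} K. L. Chung,
\emph{Markov Chains with Stationary Transition Probabilities},
2nd ed., Springer, 1967.

\bibitem{Feller} W. Feller,
\emph{An Introduction to Probability Theory and Its Applications},
Vol.~I, 3rd ed., Wiley, 1968.

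\bibitem{HM3} M. Hisakado and S. Mori,
Information cascade, Kirman's ant colony model, and kinetic Ising model,
arXiv:1401.4258 (2014).

\end{thebibliography}

\end{document}
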